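# On the number of layers of topological GNNs in node classification/regression tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On connected graphs with at most $r$ nodes, Graph Neural Networks (GNNs) with $2r-1$ layers approximate in probability every measurable node function that respects the Weisfeiler–Lehman (WL) equivalence. D'Inverno, Bianchini, Sampoli and Scarselli proved this and proposed extending their analysis to simplicial and cellular networks, which also pass messages through cliques or cycles. We show that the approximation property extends, but the linear number of layers does not. With induced cycles of length at most $q$, $\Theta(r^2)$ layers are necessary and sufficient, for every $q\ge3$. With all cycles of length at most $q$, $O(r^{1+1/\lfloor q/2\rfloor})$ layers suffice, and this is optimal for $q\le 7$ and $q=10,11$. With cliques of at most $q$ nodes the answer is $\Theta(r^{q-1})$, and with all cliques it is exponential in $r$.

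## 1 Introduction

Relational data, from molecules to communication networks, are commonly modelled as graphs, and GNNs are a standard tool for learning from them. A GNN keeps a feature vector at each node and updates it, layer after layer, from the vectors of the neighbors. Its ability to separate inputs is that of the 1–WL test [2, 3].

For node classification/regression tasks, D'Inverno et al. [1] turned this fact into a quantitative approximation theorem. On connected graphs with at most $r$ nodes, scalar features and $2r-1$ layers suffice for every measurable target that respects the 1–WL equivalence. The number of layers leaves little room for improvement, since more than $2r-16\sqrt r$ are needed [4]. The class of targets leaves much more. The conclusion of [1] suggests enlarging it by passing to the simplicial and cellular networks of Bodnar et al. [5, 6].

These *topological* networks first lift the graph, attaching a cell to each clique, induced cycle or simple cycle of bounded size. The new cells increase the expressive power and create shortcuts between distant nodes, so one might hope that $O(r)$ layers still suffice. We show that this fails for all three liftings of [6].

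- With induced cycles, the lifting used for molecules in [6], universality takes $\Theta(r^2)$ layers. Longer cycles do not help, and the hard graphs have diameter at most 3.
- With all simple cycles, longer cycles do help. Length limits 4, 6 and 10 give $\Theta(r^{3/2})$, $\Theta(r^{4/3})$ and $\Theta(r^{6/5})$ layers, respectively. The upper bound comes from a matrix version of the Bondy–Simonovits theorem on even cycles.
- With cliques of at most $q$ nodes, universality takes $\Theta(r^{q-1})$ layers. With all cliques it takes $2^{\Theta(r)}$.
- At these depths the approximation theorem of [1] holds again, with real labels, measurable targets and scalar features.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 states and discusses the results, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Related Work

The expressive power of topological networks was studied in [5, 6] and later in [8, 9]. Less is known about their depth. Baris [7] showed that the cellular WL test and color refinement on the Hasse graph differ by at most a factor of two in the number of rounds, and gave examples needing linearly many rounds. The general upper bound counts the objects being colored (see, e.g., [8]). To our knowledge, neither a superlinear lower bound in $r$ nor a subquadratic upper bound was known for these liftings.

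Iteration numbers are better understood for the $k$–dimensional WL algorithm, which colors all $k$–tuples of nodes. The upper bound is $O(r^{k-1}\log r)$ [10, 11], and the lower bounds of [12, 13] were recently raised to $\Omega(r^{k-1})$ [14]. These results do not settle our question. Our hard pairs must eventually be separated by the topological test itself, and a weaker test may stabilize more slowly than a stronger one.

We borrow several ideas. Hiding a parity twist in a graph is due to Cai, Fürer and Immerman [15], and slowly propagating parity constraints appear in [12]. Our propagation rules are variants of graph bootstrap percolation [16], and our clique construction is related to long reconfiguration sequences [17]. The upper bound adapts the Möbius inversion argument of Pisier [18] and uses a change of density in the style of Lewis [19]. The link between Schatten norms and graphs without even cycles appears in [20].

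## 3 Preliminaries

### 3.1 Graphs and liftings

Graphs are finite, simple and undirected. Each node $v$ has a label $\ell_v\in\mathbb R^d$, with $d\ge1$ fixed. The domain $\mathcal D_r$ consists of the *patterns* $(G,v)$, where $G$ is connected with at most $r$ nodes and $v$ is a node of $G$. It is a finite disjoint union of Euclidean spaces, and measurable means Borel.

For $3\le q\le\infty$, we consider the three liftings of [6].

- In **$q$-CL**, the cells are the cliques with at most $q$ nodes. A clique with $j+1$ nodes has dimension $j$, and its facets are obtained by deleting one node.
- In **$q$-IC**, the cells are the nodes, the edges and the induced cycles of length at most $q$.
- In **$q$-C**, the cells are the nodes, the edges and all simple cycles of length at most $q$.

In the last two liftings, the cycle cells are called *rings*. They have dimension 2, and their facets are their edges. For $q=3$ the three liftings coincide.

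The *Hasse graph* has one vertex per cell and joins each cell to its facets. A node $v$ carries the label $(0,\ell_v)$, and any other cell $\sigma$ carries $(\dim\sigma,0)$.

### 3.2 Topological networks

Given a lifting $\mathcal X$, an *$\mathcal X$–network* with $L$ layers is a GNN run on the Hasse graph. Starting from the labels, it computes

$$h^t_\sigma=\mathrm{COMBINE}^{(t)}\Big(h^{t-1}_\sigma,\ \mathrm{AGGREGATE}^{(t)}\{\!\{h^{t-1}_{\sigma'}:\sigma'\in ne[\sigma]\}\!\}\Big),$$

where $ne[\sigma]$ is the neighborhood of $\sigma$ in the Hasse graph. The output is $\varphi(G,v)=\mathrm{READOUT}(h^L_v)$.

### 3.3 Color refinement and the cellular WL test

Let $c_0(\sigma)$ be the label of $\sigma$, and let

$$c_{t+1}(\sigma)=\big(c_t(\sigma),\{\!\{c_t(\sigma'):\sigma'\in ne[\sigma]\}\!\}\big).$$

The feature $h^t_\sigma$ is a function of $c_t(\sigma)$. Two cells have the same color $c_t$ exactly when their unfolding trees of depth $t$ in the Hasse graph are isomorphic [1].

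**Definition 3.3.1.** Patterns $(G,u)$ and $(H,v)$ are *$\mathcal X$–equivalent* if $c_t(u)=c_t(v)$ for all $t$. The *depth* $\Lambda_{\mathcal X}(r)$ is the least $t$ such that $c_t(u)=c_t(v)$ implies $\mathcal X$–equivalence on $\mathcal D_r$. ∎

The tests of [5, 6] also let a cell read the cells with which it shares a facet or a cofacet. With the same initial labels, $t$ such rounds are at least as fine as $c_t$ and at most as fine as $c_{2t}$ [7, Theorem 4.1]. They therefore define the same equivalence, and all our bounds hold for them up to a factor of two.

## 4 Main Results

Implied constants may depend on $q$, except in Theorem 4.1.1.

### 4.1 Depth of the cellular equivalence

**Theorem 4.1.1 (Induced cycles).** *For every $3\le q\le\infty$, $\Lambda_{q\text{-IC}}(r)=\Theta(r^2)$.*

In the hard graphs, the edges are arranged in a matrix of blocks, and each edge has a hidden sign. Color refinement uncovers the signs by sweeping the matrix row by row. The obstacle is that a dense graph has many 4–cycles, and three uncovered sides of a 4–cycle normally reveal the fourth. We add chords so that, on every unwanted shortcut, the induced 4–cycles of even and odd sign are equally numerous.

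When cycles with chords are also cells, no construction can be this slow.

**Theorem 4.1.2 (Simple cycles).** *Fix $4\le q<\infty$ and let $h=\lfloor q/2\rfloor$. Let $a=h$ if $h\in\{2,3,5\}$, and $a=\lceil 3(h-1)/2\rceil$ otherwise. Then*

$$\Lambda_{q\text{-C}}(r)=O\big(r^{1+1/h}\big)\qquad\text{and}\qquad\Lambda_{q\text{-C}}(r)=\Omega\big(r^{1+1/a}\big).$$

*The bounds match for $q\in\{4,5,6,7,10,11\}$. Moreover, $\Lambda_{\infty\text{-C}}(r)\le r^{1+o(1)}$.*

To see where the exponent comes from, imagine that each round uncovers a single edge. Edges uncovered at well separated times cannot form a $2h$–cycle, since the last of them would have been revealed earlier by the others. By the Bondy–Simonovits theorem [21], there are $O(r^{1+1/h})$ such edges. In reality a round splits whole color classes, so we replace edges by matrices and prove the corresponding extremal bound (Lemma A.3).

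**Theorem 4.1.3 (Cliques).** *For fixed $3\le q<\infty$, $\Lambda_{q\text{-CL}}(r)=\Theta(r^{q-1})$. For $r\ge60$,*

$$5^{\lfloor r/30\rfloor}<\Lambda_{\infty\text{-CL}}(r)\le 2^{r+1}.$$

### 4.2 Approximation capability

We now show that $\Lambda_{\mathcal X}(r)$ is exactly the number of layers required for universality. Let $\mathcal F_{\mathcal X}(\mathcal D_r)$ be the class of measurable functions $\tau:\mathcal D_r\to\mathbb R$ that are constant on $\mathcal X$–equivalence classes.

**Theorem 4.2.1 (Approximation by topological networks).** *Let $L\ge1$.*

1. *Suppose $L\ge\Lambda_{\mathcal X}(r)$. For every $\tau\in\mathcal F_{\mathcal X}(\mathcal D_r)$, every probability measure $P$ and all $\varepsilon,\lambda>0$, some $\mathcal X$–network with $L$ layers, smooth components and scalar hidden features satisfies $P(|\tau-\varphi|\le\varepsilon)\ge1-\lambda$.*
2. *Suppose $L<\Lambda_{\mathcal X}(r)$. There are a $\{0,1\}$–valued $\tau\in\mathcal F_{\mathcal X}(\mathcal D_r)$ and a probability measure $P$ such that every $\mathcal X$–network with $L$ layers, of any width, satisfies $P(|\tau-\varphi|\ge\frac12)\ge\frac12$.*

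Two comparisons put these bounds in context.

- *Distance.* In [1], the bound $2r-1$ is explained by information crossing the graph twice. The graphs of Theorem 4.1.1 have diameter at most 3, so their delay has another cause: information must pass through quadratically many classes of edges in sequence.
- *Stronger tests.* The two-dimensional (folklore) WL algorithm refines the triangle lifting and stabilizes in $O(r\log r)$ rounds [10]. The weaker triangle lifting needs $\Theta(r^2)$.

**Corollary 4.2.2.** *The number of layers necessary and sufficient for universal approximation on $\mathcal D_r$ is as follows.*

| Cells added to the graph | Layers |
|---|---|
| none [1, 4] | $(2-o(1))r$ |
| cycles of length $\le10$, or $\le 11$ | $\Theta(r^{6/5})$ |
| cycles of length $\le6$, or $\le 7$ | $\Theta(r^{4/3})$ |
| cycles of length $\le4$, or $\le 5$ | $\Theta(r^{3/2})$ |
| induced cycles of length $\le q$, any $q\ge3$ | $\Theta(r^2)$ |
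| cliques of size $\le q$ | $\Theta(r^{q-1})$ |
| all cliques | $2^{\Theta(r)}$ |

## 5 Conclusion

The approximation theorem of [1] carries over to topological networks, but the required depth depends strongly on the lifting. For every fixed $q\ge3$, it is superlinear in all three cases.

For simple cycles with $q=8,9$ or $q\ge12$, we have determined the depth only as $r^{1+\Theta(1/q)}$. By Lemma A.4, denser graphs of high girth with a suitable automorphism would narrow the gap. Our lower bounds use node labels, as the domain of [1] allows, and we have not treated unlabeled graphs. They are also worst-case bounds with large constants, and do not predict the depth needed on molecular data.

## Appendix

Color refinement is always run on the disjoint union of two lifted connected graphs, and $c_\infty$ denotes the stable coloring. The stable color of a cell determines the labels of its nodes and the multiset of stable colors of its neighbors. In particular, if the color of a cell occurs in both graphs, so do the colors of its neighbors. Since Hasse graphs are connected, this gives:

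> **(∗)** If some stable color occurs in only one of the two graphs, then no node of the first is equivalent to a node of the second.

Each construction below assigns a *sign* in $\mathbb F_2$ to certain cells. A family of cells, specified by the labels of their nodes, is *readable* if the sign is a function of $c_\infty$ on this family, taken in both graphs together.

**Lemma A.1.** *Suppose all cells have dimension at most $k$, where $k\geq1$, and $N$ of them have dimension less than $k$. Then the coloring is stable after $2N$ rounds.*

*Proof.* For some even $t\le2N-2$, the partition of those $N$ cells is the same at times $t$ and $t+2$. The color $c_{s+1}$ of a $k$–cell determines, and is determined by, the multiset of colors $c_s$ of its facets. Hence the partition of all cells is the same at times $t+1$ and $t+2$. ∎

This proves the upper bounds in Theorem 4.1.1 and, for finite $q$, in Theorem 4.1.3. For $\infty$-CL, the two graphs have fewer than $2^{r+1}$ cells in total, which bounds the number of rounds.

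Given a coloring $\kappa$ of the edges, the *$\kappa$–type* of a ring is the multiset of colors of its edges.

**Lemma A.2.** *Consider $q$-IC or $q$-C. Let $\kappa_0,\dots,\kappa_T$ be successively finer edge colorings, where $\kappa_0(e)$ determines the labels of the ends of $e$. Suppose that, for all $t<T$:*

1. *nodes with equal labels have equal multisets of $\kappa_t$–colors on their incident edges;*
2. *edges with equal $\kappa_{t+1}$–colors have equal multisets of $\kappa_t$–types of rings through them.*

*Then nodes with equal labels have the same color $c_T$.*

*Proof.* By induction on $t\le T$, the color $c_t$ is determined by the label on nodes, by $\kappa_t$ on edges, and by the $\kappa_t$–type on rings. The inductive step uses condition 1 for nodes and condition 2 for edges, and is immediate for rings. ∎

### Proof of Theorem 4.1.1

The case $q=3$ is contained in Theorem 4.1.3, so let $q\ge4$. Fix $m\ge2$.

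**A slow process.** Take rows $0,\dots,m$ and columns $1,\dots,m,s_1,\dots,s_m,s_*$. Put $e_j=1$ for odd $j$ and $e_j=m$ for even $j$. *Link* column $i$ to $i+1$ for $1\le i<m$, each $s_j$ to $e_j$, and $s_*$ to $e_m$. We call $1,\dots,m$ the *path*.

A *block* is a pair (column, row). Let $K_0$ consist of the following $3m+2$ blocks:

- $(i,0)$ for $1\le i\le m$;
- $(s_j,j-1)$ and $(s_j,j)$ for $1\le j\le m$;
- $(s_*,m-1)$ and $z=(s_*,m)$.

A rectangle $\{i,i'\}\times\{j,j'\}$ with $j\ne j'$ is *active* if $i$ and $i'$ are linked. Obtain $K_{t+1}$ from $K_t$ by adding the fourth corner of every active rectangle with three corners in $K_t$.

Say that column $i$ *knows* row $j$ at time $t$ if $(i,j)\in K_t$. All path columns know row 0, so every other row spreads along the path by one column per step. Column $s_j$ exchanges rows only with $e_j$, and only after $e_j$ knows row $j-1$ or row $j$. Column $s_*$ behaves like $s_m$.

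Hence the rows enter the path in increasing order. Row $j$ enters at $e_j$ and reaches the other end $m-1$ steps later. One step after that, row $j+1$ enters there. Thus $(e_j,j)$ is added at time $(j-1)m+1$, and can be derived without using column $s_*$.

Put $T=m(m-1)$. Every active rectangle containing $z$ also contains $(e_m,m)\notin K_T$. Therefore

$$\text{for }t<T,\text{ no active rectangle containing }z\text{ has three corners in }K_t.\tag{1}$$

**The graphs.** Let $W=\mathbb F_2^4$, with the standard bilinear form, and let

$$A=\{0000,1000,0100\},\qquad B=\{0000,1100,1110,1101\}.$$

On $A\times B$ the form takes each of the values 0 and 1 six times. On $W\times B$ it takes the value 0 on 40 pairs and the value 1 on 24 pairs.

For $\epsilon\in\mathbb F_2$, the graph $G^\epsilon$ has *column nodes* $a=(i,x,\alpha)$ and *row nodes* $b=(j,y,\beta)$, where $x,y\in W$ and $\alpha,\beta\in\mathbb F_2$. Each column and each row has its own label. There are three kinds of edges between these nodes.

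- *Cross edges* join every column node to every row node. The edge $ab$ lies in block $(i,j)$ and has sign
$$\operatorname{sg}(ab)=\langle x,y\rangle+\alpha+\beta+\epsilon\,[(i,j)=z].$$
- *Column edges* join $(i,x,\alpha)$ and $(i',x',\alpha')$ when $i,i'$ are distinct and not linked, and $x+x'\notin A$.
- *Row edges* join $(j,y,\beta)$ and $(j',y',\beta')$ when $j\ne j'$ and $y+y'\notin B$.

For each cross edge of sign 1 in a block of $K_0$, add a *marker* node adjacent to its two ends. Markers receive new labels, one per block. The graph $G^\epsilon$ has $544(3m+2)$ nodes and diameter at most 3.

A marker lies on exactly one induced cycle, its triangle. Any other induced cycle that meets both column nodes and row nodes has at most two of each, because all cross edges are present. It is therefore a triangle, or a *square* $aba'b'$ in which $aa'$ and $bb'$ are non-edges.

**The graphs are not separated in $T$ rounds.** Let $\kappa_t(e)$ record the labels of the ends of $e$. In addition, let it record $x+x'$ for a column edge, $y+y'$ for a row edge, and the sign for a cross edge in a block of $K_t$.

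A column or row node meets 16 edges of each sign in each of its blocks. It meets two column or row edges for each admissible label and difference. Condition 1 of Lemma A.2 follows. We check condition 2 for each kind of edge.

*Edges at markers.* Such an edge lies on a single ring, whose type is determined by the block.

*Column and row edges.* By symmetry, consider a column edge $aa'$. The subgraph induced on the column nodes is the same in $G^0$ and $G^1$. The maps $(i,x,\alpha)\mapsto(i,x+w,\alpha+f(i))$, with $w\in W$ and $f$ arbitrary, are automorphisms of this subgraph. They preserve $\kappa_t$ and are transitive on each of its edge color classes. This settles the rings inside the subgraph.

The other rings through $aa'$ are the triangles $aa'b$. Since $0\in A$, we have $x\ne x'$. Hence $(\operatorname{sg}(ab),\operatorname{sg}(a'b))$ is uniformly distributed on $\mathbb F_2^2$ as $b$ ranges over any row.

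*Cross edges.* Let $ab$ lie in block $(i,j)$ and have sign $s$. Whether it lies on a marker triangle is determined by $\kappa_0(ab)$. For the triangles $aa'b$, fix the column of $a'$ and the difference $x+x'$. The two remaining choices of $a'$ give the two possible signs of $a'b$. The triangles $abb'$ are similar.

It remains to count the squares $aba'b'$, with $a'=(i',x',\alpha')$ and $b'=(j',y',\beta')$, for fixed $i',j'$. Parametrize $a'$ and $b'$ by

$$(\xi,d_1)=(x+x',\ \operatorname{sg}(a'b)+s),\qquad(\eta,d_2)=(y+y',\ \operatorname{sg}(ab')+s).$$

If $i'\neq i$, then $(\xi,d_1)$ ranges over $W\times\mathbb F_2$ when the columns are linked, and over $A\times\mathbb F_2$ otherwise. If $j'\ne j$, then $(\eta,d_2)$ ranges over $B\times\mathbb F_2$. If $i'=i$ or $j'=j$, the corresponding pair ranges over $(W\times\mathbb F_2)\setminus\{(0,0)\}$. The signs of $a'b$, $ab'$ and $a'b'$ are

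$$s+d_1,\qquad s+d_2,\qquad s+d_1+d_2+\langle\xi,\eta\rangle+\omega,$$

where $\omega$ is $\epsilon$ times the number of sides of the square in block $z$. There are three cases.

- *$i'=i$ or $j'=j$.* Each block contains an even number of sides, so $\omega=0$ and the counts depend only on $s$. This suffices if $(i,j)\in K_t$, so assume otherwise. If both equalities hold, $\kappa_t$ records no sign of the square. If only $i'=i$, it records at most the two signs at $b'$, and their distribution does not depend on $s$ because $d_2$ is free. The case of only $j'=j$ is symmetric.
- *$i'\ne i$, $j'\ne j$, and the columns are not linked.* The form is balanced on $A\times B$, so every triple of signs occurs six times, whatever $s$ and $\omega$ are.
- *The rectangle is active.* A triple of signs occurs 40 times if its sum is $s+\omega$, and 24 times otherwise. If one of the three other corners is outside $K_t$, summing over its sign gives 64, whatever $s$ and $\omega$ are. If all three are in $K_t$, then $\kappa_{t+1}(ab)$ records $s$, and $\omega=0$ by (1).

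By Lemma A.2, equally labeled nodes of $G^0$ and $G^1$ have the same color $c_T$.

**The graphs are eventually separated.** The blocks of $K_0$ are readable, thanks to the markers. Suppose three corners of an active rectangle are readable, and let $ab$ be an edge in the fourth. Count the squares through $ab$ whose other sides lie in the three other corners and have sign 0. This number is determined by $c_\infty(ab)$. It is 40 if $\operatorname{sg}(ab)=\omega$ and 24 otherwise. If the rectangle avoids $z$, the fourth corner is therefore readable.

Following the process without column $s_*$, we find that $(e_m,m-1)$ and $(e_m,m)$ are readable. Apply the same count to an edge of sign 0 in block $z$, using the rectangle $\{s_*,e_m\}\times\{m-1,m\}$. It gives 40 in $G^0$ and 24 in $G^1$. By (∗),

$$\Lambda_{q\text{-IC}}\big(544(3m+2)\big)>m(m-1).$$

Since the depth is nondecreasing in $r$, the theorem follows. ∎

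### Proof of Theorem 4.1.2: upper bound

Write $\|\cdot\|_s$ for the Schatten $s$–norm and $|\cdot|$ for the Euclidean norm. We use Hölder's inequality for Schatten norms, and the fact that the $\ell_s$–norm of the diagonal of a matrix is at most its Schatten $s$–norm for $s\ge1$.

We also use the noncommutative Khintchine inequality [22], with the constant from [23]. For real symmetric matrices $M_t$, independent uniform signs $\xi_t\in\{\pm1\}$ and an even integer $p=2h$,

$$\Big(\mathbb E\,\Big\|\sum_t\xi_tM_t\Big\|_p^p\Big)^{1/p}\le\sqrt p\,\Big(\operatorname{tr}\Big(\sum_tM_t^2\Big)^h\Big)^{1/p}.\tag{2}$$

**Lemma A.3.** *Let $h\ge2$ and $p=2h$. Let $M_1,\dots,M_N$ be nonzero real symmetric $n\times n$ matrices with zero diagonal. Suppose that:*

*(a) $M_sM_t$ has zero diagonal whenever $s\ne t$;*

*(b) for every $S\subseteq[N]$ of size $p$,*
$$\sum_{g}\sum_{v}\ \prod_{j\in\mathbb Z_p}M_{g(j)}(v_j,v_{j+1})=0,$$
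*where $g$ ranges over the bijections $\mathbb Z_p\to S$ and $v$ over the injections $\mathbb Z_p\to[n]$.*

*Then $N\le 9p\,(p!)^4\,n^{1+1/h}$.*

Taking one matrix for each edge of a graph without $2h$–cycles recovers the order of the Bondy–Simonovits bound.

*Proof.* The hypotheses are preserved when each $M_t$ is multiplied by a nonzero scalar. Put

$$M=\sum_tM_t,\qquad D=\sum_tM_t^2,\qquad\delta=(\operatorname{tr}D^h)^{1/p},\qquad C=\sqrt p\,(p!)^2.$$

*Step 1: $\|M\|_p\le C\delta$.* Write $x=\|M\|_p$. We may assume $x\ge\sqrt p\,\delta$.

For partitions $\pi,\rho$ of $\mathbb Z_p$, let $\Psi(\pi,\rho)$ be the sum of $\prod_jM_{g(j)}(v_j,v_{j+1})$ over all $g:\mathbb Z_p\to[N]$ constant on the parts of $\pi$ and all $v:\mathbb Z_p\to[n]$ constant on the parts of $\rho$. Let $\hat0$ be the partition into singletons, and let $\mu(\pi)=\mu(\hat0,\pi)$ be the Möbius function. It satisfies $\sum_\pi|\mu(\pi)|=p!$ [18, Section 1].

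By Möbius inversion, $\sum_{\pi,\rho}\mu(\pi)\mu(\rho)\Psi(\pi,\rho)$ is the sum over injective $g$ and $v$, which vanishes by (b). Also $\Psi(\hat0,\hat0)=\operatorname{tr}M^p=x^p$. It therefore suffices to prove

$$|\Psi(\pi,\rho)|\le\sqrt p\,\delta\,x^{p-1}\qquad\text{for }(\pi,\rho)\ne(\hat0,\hat0).\tag{3}$$

Independently for each part $Q$ of $\pi$ and each $t\in[N]$, choose $(\xi_j(t))_{j\in Q}$ uniformly among the $\pm1$ vectors with product 1. Then $\mathbb E\prod_j\xi_j(g(j))$ is 1 if $g$ is constant on the parts of $\pi$, and 0 otherwise. Independently, choose signs $\eta_j(v)$, $v\in[n]$, in the same way for $\rho$. With $Z_j=\sum_t\xi_j(t)M_t$ and $\Delta_j=\operatorname{diag}(\eta_j)$,

$$\Psi(\pi,\rho)=\mathbb E\operatorname{tr}\big(\Delta_0Z_0\,\Delta_1Z_1\cdots\Delta_{p-1}Z_{p-1}\big).$$

If $\{j\}$ is a part of $\pi$, then $Z_j=M$. Otherwise the signs $\xi_j(t)$, $t\in[N]$, are independent and uniform, so (2) applies to $Z_j$. For $\pi\ne\hat0$, Hölder's inequality and $x\ge\sqrt p\,\delta$ now give (3).

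Suppose $\pi=\hat0$ and $\rho\ne\hat0$. After a rotation, $0$ and $k$ lie in the same part of $\rho$ for some $1\le k\le h$. If $k=1$, then $\Psi=0$, because $M$ has zero diagonal. If $k\ge2$, put

$$U=\prod_{j=1}^{k-1}\Delta_jM,\qquad U'=\prod_{j=k}^{p-1}\Delta_jM.$$

The terms with $v_0\ne v_k$ have mean zero and may be dropped. With $\mathbf e_v$ the standard basis vectors, this gives

$$|\Psi|=\Big|\mathbb E\sum_v(\Delta_0MU)_{vv}\,U'_{vv}\Big|\le\mathbb E\sum_v|M\mathbf e_v|\,|U\mathbf e_v|\,|U'_{vv}|.$$

Apply Hölder's inequality to the sum over $v$, with exponents $p$, $s=p/(k-1)\geq2$ and $s'=p/(p-k)$. The three factors are bounded as follows.

- By (a), $|M\mathbf e_v|^2=D_{vv}$. The first factor is thus $(\sum_vD_{vv}^h)^{1/p}\le\delta$.
- Since $|U\mathbf e_v|^2=(U^{\top}U)_{vv}$, the second is at most $\|U^{\top}U\|_{s/2}^{1/2}=\|U\|_s\le x^{k-1}$.
- The third is at most $\|U'\|_{s'}\le x^{p-k}$.

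This proves (3).

*Step 2: rescaling.* On $(0,\infty)^N$ consider

$$\Phi(w)=\sum_t\log w_t-\frac1h\operatorname{tr}\Big(\sum_tw_tM_t^2\Big)^h.$$

A positive semidefinite matrix $R$ satisfies $\operatorname{tr}R^h\ge n^{1-h}(\operatorname{tr}R)^h$. Hence $\Phi(w)\le\sum_t(\log w_t-cw_t^h)$ for some $c>0$, and $\Phi$ attains its maximum. Replace $M_t$ by $\sqrt{w_t}\,M_t$ at a maximizer $w$. The vanishing of the gradient gives $\operatorname{tr}(D^{h-1}M_t^2)=1$ for all $t$. Summing over $t$, and then applying Hölder's inequality to the eigenvalues of $D$, we obtain

$$\operatorname{tr}D^h=N,\qquad\operatorname{tr}D^{h-1}\le n^{1/h}N^{1-1/h}.$$

*Step 3: counting.* Let $\gamma,\gamma'$ be independent standard Gaussian vectors in $\mathbb R^n$. Put $y=D^{(h-1)/2}\gamma$ and $\zeta_t=y^{\top}M_t\gamma'$. By Step 2, $\mathbb E\zeta_t^2=1$.

Given $\gamma'$, the variable $\zeta_t$ is Gaussian with variance $\gamma'^{\top}R\gamma'$, where $R=M_tD^{h-1}M_t$ has trace 1. So $\mathbb E\zeta_t^4=3(1+2\operatorname{tr}R^2)\le9$, and

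$$\mathbb E|\zeta_t|\ge(\mathbb E\zeta_t^2)^{3/2}(\mathbb E\zeta_t^4)^{-1/2}\ge\tfrac13.$$

By Step 1, every signed sum $\sum_t\pm M_t$ has operator norm at most $CN^{1/p}$. Choosing the signs of the $\zeta_t$ gives $\sum_t|\zeta_t|\le CN^{1/p}|y|\,|\gamma'|$. Taking expectations,

$$\frac N3\le CN^{1/p}\big(n\operatorname{tr}D^{h-1}\big)^{1/2}\le C\,N^{1/2}\,n^{(1+1/h)/2}.$$

Hence $N\le9C^2n^{1+1/h}$. ∎

Now run color refinement for $q$-C on two graphs with $n\le2r$ nodes in total, where $2h\le q$. Let $\mathcal V_t$ and $\mathcal E_t$ be the partitions of the nodes and of the edges at time $t$. The color $c_{t+1}$ of a node or ring determines, and is determined by, its label and the colors $c_t$ of its edges. So if $\mathcal E_t=\mathcal E_{t+2}$, the whole coloring is stable at time $t+1$.

Consider the times $t=1,5,9,\dots$ with $\mathcal E_t\ne\mathcal E_{t+2}$. Discard those with $\mathcal V_{t-1}\ne\mathcal V_{t+3}$, of which there are fewer than $n$. For each remaining $t$, choose a nonzero function $M_t$ on the edges that is constant on the classes of $\mathcal E_{t+2}$ and sums to zero on each class of $\mathcal E_t$. Then

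$$\sum_eM_t(e)f(e)=0\quad\text{whenever }f(e)\text{ is a function of }c_t(e).\tag{4}$$

View $M_t$ as a symmetric matrix supported on the edges. We verify the hypotheses of Lemma A.3.

For (a), let $s<t$ be remaining times and put $\psi(v)=(M_sM_t)_{vv}=\sum_uM_s(uv)M_t(uv)$. This is a function of $c_{t+3}(v)$, hence of $c_{t-1}(v)$. Therefore $M_s(uv)(\psi(u)+\psi(v))$ is a function of $c_t(uv)$. By (4),

$$0=\sum_{uv}M_t(uv)M_s(uv)\big(\psi(u)+\psi(v)\big)=\sum_v\psi(v)^2.$$

For (b), let $t=\max S$. For an edge $e$, put

$$f(e)=\sum_{Z}\ \sum_{g}\ \prod_{e'\in Z\setminus\{e\}}M_{g(e')}(e'),$$

where $Z$ ranges over the edge sets of the $2h$–cycles through $e$, and $g$ over the bijections $Z\setminus\{e\}\to S\setminus\{t\}$.

All indices in $S\setminus\{t\}$ are at most $t-4$. So the inner sum depends only on the multiset of colors $c_{t-2}$ on $Z\setminus\{e\}$. Since every such $Z$ is a ring, this multiset is determined by $c_{t-1}(Z)$ and $c_{t-2}(e)$. Thus $f(e)$ is a function of $c_t(e)$. The sum in (b) equals $2p\sum_eM_t(e)f(e)$, which vanishes by (4).

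By Lemma A.3, there are $O(n^{1+1/h})$ remaining times, so the coloring is stable after $O(r^{1+1/h})$ rounds. For $q=\infty$ this holds for every $h$. ∎

### Proof of Theorem 4.1.2: lower bound

**Lemma A.4.** *Let $4\le q<\infty$, and let $\Gamma$ be a graph with $n$ nodes and no cycle of length at most $q$. Let $O_1,\dots,O_k$ be distinct edge orbits of an automorphism $\phi$ of $\Gamma$, containing $m$ edges in total. Then*

$$\Lambda_{q\text{-C}}\big(2(q+1)n+4qk\big)>\Big\lfloor\frac m{3q}\Big\rfloor.$$

*Proof.* Delete all other edges of $\Gamma$, and then all isolated nodes.

*The base graph.* Let $F_0$ consist of $q+1$ copies of $\Gamma$, with nodes $(v,i)$ for $0\le i\le q$. The edges of the copies are called *rungs*. Add *rails* from $(v,i)$ to $(v,i+1)$ for $i<q$, and from $(v,q)$ to $(\phi v,0)$.

The rungs over $O_j$ form a closed ladder with $(q+1)|O_j|$ rungs. In it, choose rungs $f_j$ and $f_j'$ at cyclic distance at least $|O_j|$, and set $f_{k+1}=f'_k$. For $1\le j\le k$, join $f'_j$ to $f_{j+1}$ by a *connecting ladder* with $q$ inner rungs on $2q$ new nodes. Call the resulting connected graph $F$. The last connecting ladder is a loop. Let $z$ be one of its rails between two new nodes.

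Let $\Omega$ be the graph on the rungs in which consecutive rungs of a ladder are adjacent. The inner rungs of the last ladder have $\Omega$–distance greater than $m$ from $f_1$.

*Claim.* If a rung $f$ lies on a cycle $Z$ of $F$ of length at most $q$, then $Z$ contains another rung within $\Omega$–distance $3q$ of $f$.

This is clear if $Z$ uses only new nodes. Otherwise, $Z$ is too short to traverse a connecting ladder. Each visit to such a ladder therefore starts at one end of an end rung, crosses exactly one inner rung, and returns to the other end. Replace each visit by that end rung, which is within $\Omega$–distance $q$ of the inner rung. We obtain a closed walk in $F_0$ of length at most $q$, whose rung traversals correspond bijectively to the rungs of $Z$.

The Cartesian product $\Gamma\,\square\,\mathbb Z$ covers $F_0$ by $(v,b(q+1)+i)\mapsto(\phi^bv,i)$. The walk has length less than $q+1$, so it lifts to a closed walk. The projection of the lift to $\Gamma$ lies in a tree, and so uses each edge an even number of times. Each rung traversal thus has a partner over the same edge of $\Gamma$, at $\Omega$–distance at most $q$. This proves the claim.

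Let $K_0$ consist of $f_1$ and all rails. Obtain $K_{t+1}$ from $K_t$ by adding each edge that lies on a cycle of length at most $q$ whose other edges are in $K_t$. By the claim, all rungs in $K_t$ are within $\Omega$–distance $3qt$ of $f_1$.

Put $T=\lfloor m/(3q)\rfloor$. As seen in the proof of the claim, a cycle of length at most $q$ through $z$ contains an inner rung of the last ladder. Hence

$$\text{no cycle of length at most }q\text{ with all edges in }K_T\text{ contains }z.\tag{5}$$

*The graphs.* The nodes of $G^\epsilon$ are the pairs $(v,\alpha)\in V(F)\times\mathbb F_2$, labeled by $v$. For an edge $e=uv$ of $F$, the pair $(u,\alpha)(v,\beta)$ has sign $\alpha+\beta+\epsilon[e=z]$. If $e\in K_0$, only the two pairs of sign 0 are edges of $G^\epsilon$. Otherwise all four are. Both graphs are connected and have at most $2(q+1)n+4qk$ nodes.

*They are not separated in $T$ rounds.* Let $\kappa_t$ record the underlying edge of $F$, and also the sign if that edge is in $K_t$. Condition 1 of Lemma A.2 is clear.

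For condition 2, let $\tilde e$ in $G^\epsilon$ and $\tilde e'$ in $G^{\epsilon'}$ lie over $e$ and have the same $\kappa_{t+1}$–color. Group the rings through them by their image $H\subseteq F$, which has at most $q$ edges. For fixed $H$, consider the following equations for $\theta:V(H)\to\mathbb F_2$, one for each edge $uv\in(E(H)\cap K_t)\cup\{e\}$:

$$\theta(u)+\theta(v)=(\epsilon+\epsilon')[uv=z]+\big(\operatorname{sg}\tilde e+\operatorname{sg}\tilde e'\big)[uv=e].$$

Any cycle formed by these edges lies in $K_{t+1}$. It avoids $z$ by (5), and if it contains $e$, then $\operatorname{sg}\tilde e=\operatorname{sg}\tilde e'$. So the right-hand sides sum to zero on every cycle, and a solution exists.

After adding a constant to $\theta$, the map $(v,\alpha)\mapsto(v,\alpha+\theta(v))$ sends $\tilde e$ to $\tilde e'$. It is a $\kappa_t$–preserving isomorphism between the parts of the two graphs lying over $H$. This proves condition 2.

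*They are eventually separated.* The edges over any member of $K_0$ are readable, since their sign is 0. Two consecutive rungs $f,f'$ and their rails form a 4–cycle $Q$. Given an edge over $f'$, count the rings of length 4 through it whose other edges have sign 0 and lie over the other sides of $Q$. The count is 1 if the edge has sign $\epsilon[z\in Q]$, and 0 otherwise.

Readability therefore passes from $f$ to $f'$ whenever $z\notin Q$. Since the last ladder is a loop, it reaches every rung from $f_1$. On the 4–cycle containing $z$, an edge of sign 0 has count 1 in $G^0$ and count 0 in $G^1$. Now apply (∗). ∎

It remains to choose $\Gamma$. Let $p$ be a prime. For every odd $b\geq1$, Lazebnik, Ustimenko and Woldar [24] construct a bipartite, $p$–regular, edge-transitive graph of girth at least $b+5$ with at most $2p^{\,b-\lfloor(b+2)/4\rfloor+1}$ nodes. Take $b=2h-3$. The girth then exceeds $q$, and there are at most $2p^a$ nodes, where $a=\lceil3(h-1)/2\rceil$. Note that $a=h$ for $h=2,3$.

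The number of edges is divisible by $p$. By edge-transitivity, a Sylow $p$–subgroup of the automorphism group fixes no edge, so its edge orbits have size at least $p$. By Burnside's lemma, one of its elements $\phi$ fixes at most a fraction $1/p$ of the edges. All other edges lie in $\phi$–orbits of size at least $p$.

Taking disjoint copies, we may assume $p^a\le n\le2p^a$. The nontrivial orbits of $\phi$ then give $k\le p^a$ and $m\ge p^{a+1}/4$.

For $h=5$, use instead the incidence graph of the split Cayley hexagon of order $p$ [25]. It has girth 12 and at most $4p^5$ nodes. By the Bruhat decomposition [26, Chapter 8], a unipotent subgroup of $G_2(p)$ of order $p^6$ acts regularly on the $p^6$ edges opposite a fixed edge. An element of order $p$ in this subgroup gives $k=p^5$ and $m=p^6$.

In both cases Lemma A.4 gives depth $\Omega(p^{a+1})$ with $O(p^a)$ nodes. Bertrand's postulate extends the bound $\Omega(r^{1+1/a})$ to all large $r$. ∎

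### Proof of Theorem 4.1.3

Let $k\ge2$ and $m\equiv2\pmod4$. For finite $q$, take $k=q-1$.

**A counter.** Call $(x,y)\in\{0,\dots,m\}^2$ *forbidden* if $y\equiv0\pmod 4$ and $x\ne0$, or if $y\equiv2\pmod4$ and $x\ne m$. A *state* is a vector in $\{0,\dots,m\}^k$ in which no pair $(x_i,x_{i+1})$ is forbidden. Two states are adjacent if they differ by 1 in a single coordinate. Let $d_k$ be the distance from $\mathbf 0=(0,\dots,0)$ to $\mathbf m=(m,\dots,m)$.

If $x_k\equiv0\pmod4$, all other coordinates must be 0. If $x_k\equiv2\pmod4$, they must all be $m$. An odd $x_k$ imposes no constraint. So the first $k-1$ coordinates must make a full trip at each odd value of $x_k$. This gives $d_1=m$ and $d_k=\frac m2d_{k-1}+m$, hence

$$2(m/2)^k\le d_k<\infty.$$

**The graphs.** For $1\le i\le k$, *part* $i$ consists of the nodes $(i,x,\alpha)$ with $0\le x\le m$ and $\alpha\in\mathbb F_2$, labeled by $(i,x)$. Join $(i,x,\alpha)$ to $(i,x+1,\alpha)$. Join all pairs of nodes in different parts, except $(i,x,\alpha)$ and $(i+1,y,\beta)$ when $(x,y)$ is forbidden.

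At each $x\in\{0,m\}$, attach a *gadget* of some parity $\pi\in\mathbb F_2$. The nodes of each gadget share a new label.

- For finite $q$, the gadget has one node for each $a\in\mathbb F_2^k$ with $\sum_ia_i=\pi$. This node is adjacent to the $k$ nodes $(i,x,a_i)$.
- For $q=\infty$, it has nodes $g_i(s,s')$ for $1\le i\le k$ and $s,s'\in\mathbb F_2$, with $s=0$ if $i=1$ and $s'=\pi$ if $i=k$. Join $g_i(s,s')$ to each $g_{i+1}(s',s'')$, and to all nodes $g_j$ with $|i-j|\ge2$. Join it also to $(i,x,s+s')$, and to all $(j,x,\alpha)$ with $j\ne i$.

Let $G^{\pi,\pi'}$ be the graph with parity $\pi$ at 0 and parity $\pi'$ at $m$. It is connected.

A *transversal* is a clique of $k$ nodes $(i,x_i,\alpha_i)$, one from each part. Its state is $(x_i)_i$ and its sign is $\sum_i\alpha_i$. A transversal at $\mathbf 0$ or $\mathbf m$ is *accepted* if it extends to a clique with one gadget node (finite $q$) or with $k$ gadget nodes ($q=\infty$). This happens exactly when its sign equals the parity of that gadget.

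Flipping $\alpha$ throughout part $i$ extends to an isomorphism $\Theta_i:G^{\pi,\pi'}\to G^{\pi+1,\pi'+1}$. On the first kind of gadget it flips $a_i$. On the second it flips $s'$ in $g_i$, and both arguments in $g_j$ for $j>i$.

**The graphs are not separated early.** A cell is *full* if it meets all $k$ parts. The state of a full cell lists its smallest $x$ in each part. Full cells that are neighbors in the Hasse graph have equal or adjacent states.

A cell is *$t$–close to $\mathbf m$* if it contains a node of the gadget at $m$, or if it is full and its state is within distance $t$ of $\mathbf m$. Define closeness to $\mathbf 0$ in the same way. If $2t<d_k$, no cell is $t$–close to both.

We prove the following by induction on $t\le(m/2)^k$: *if a cell is not $t$–close to one of the two ends, its color $c_t$ does not depend on the parity of the gadget at that end.*

The case $t=0$ is clear. For the step from $t$ to $t+1$, the two ends are treated alike. So let $\sigma$ not be $(t+1)$–close to $\mathbf m$, and compare $G^{\pi,0}$ with $G^{\pi,1}$. By induction, $c_t$ agrees on $\sigma$ and on its neighbors that are not $t$–close to $\mathbf m$. If $\sigma$ is full, these are all its neighbors.

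Suppose $\sigma$ misses part $i$ and has neighbors that are $t$–close to $\mathbf m$. These neighbors contain $\sigma$ and are not $t$–close to $\mathbf 0$. Hence $\sigma$ has no gadget node, and $\Theta_i$ fixes it. The isomorphism $\Theta_i$ maps these neighbors in $G^{\pi,0}$ bijectively to the corresponding neighbors in $G^{\pi+1,1}$, preserving $c_t$. By induction for the end $\mathbf 0$, the latter have the same colors in $G^{\pi,1}$. This completes the step.

A single node of a part is not full, since $k\geq2$. So it has the same color in $G^{0,0}$ and $G^{0,1}$ after $(m/2)^k$ rounds.

**The graphs are eventually separated.** Acceptance is determined by $c_\infty$, so the transversals at $\mathbf 0$ in $G^{0,0}$ and $G^{0,1}$ are readable. Let $\mathbf x,\mathbf x'$ be adjacent states. A transversal at $\mathbf x'$ lies in exactly one clique of $k+1$ nodes that also contains a transversal at $\mathbf x$, and the two have the same sign. Readability therefore spreads to $\mathbf m$. There, a transversal of sign 0 is accepted in $G^{0,0}$ but not in $G^{0,1}$. By (∗), the depth exceeds $(m/2)^k$.

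For finite $q$, the graphs have $2k(m+1)+2^k$ nodes, and letting $m$ grow gives $\Omega(r^{q-1})$. For $q=\infty$, take $m=10$. The graphs then have at most $30k$ nodes, and the depth exceeds $5^k$. ∎

### Proof of Theorem 4.2.1

For part 2, choose two inequivalent patterns with the same color $c_L$. Let $P$ be uniform on them, and let $\tau$ be the indicator of the equivalence class of the first, which is a closed set. Every network with $L$ layers gives both patterns the same output, so it errs by at least $\frac12$ on one of them.

For part 1, Lusin's theorem gives a compact set $K\subseteq\mathcal D_r$ with $P(K)\ge1-\lambda/2$ on which $\tau$ is continuous. We claim that there is $\delta>0$ with the following property. If the depth–$L$ unfolding trees of two patterns in $K$ admit an isomorphism that changes each label coordinate by at most $\delta$, then their targets differ by at most $\varepsilon$.

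Otherwise, take counterexamples with $\delta\to0$. Pass to a subsequence on which the two unlabeled rooted graphs and the tree isomorphism are fixed and the labels converge. The limit patterns have the same color $c_L$. Since $L\ge\Lambda_{\mathcal X}(r)$, they are equivalent and have equal targets. This contradicts the continuity of $\tau$ on $K$.

Choose a grid of mesh $\delta$ in $\mathbb R^d$ such that, with probability one, no node label lies on a grid hyperplane. For some $\eta>0$, all labels are at distance at least $\eta$ from the hyperplanes with probability at least $1-\lambda/2$. Let $K'$ be the intersection of this event with $K$, so that $P(K')\ge1-\lambda$.

Replace each node label by its grid cube. On $K'$, only finitely many colors then occur up to time $L$, and we number them by positive integers. The number of the initial color of a cell is computed by a smooth function of its label, since this function is prescribed on finitely many disjoint compact sets. We absorb it into the first layer.

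Let AGGREGATE send a multiset of color numbers $\{\!\{j\}\!\}$ to $\sum_jR^{\,j}$, where the integer $R$ exceeds the number of cells of every graph in the domain. This map is injective on the multisets that occur. Let COMBINE be a smooth function that interpolates the finite table of color updates. Then $h^L_v$ is the number of the quantized color of $v$.

Finally, let READOUT be a smooth function sending each such number to the target of one pattern in $K'$ with that color. By the choice of $\delta$, we have $|\tau-\varphi|\le\varepsilon$ on $K'$. ∎
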